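# A Short Proof that Individually Rational Efficiency Takes Exponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Babichenko proved that deterministic uncoupled procedures need, in the worst case, exponentially many bits to reach a Pareto efficient and individually rational outcome. We give a direct counting proof that uses one family of games and no external lower bound. For $n\ge 2$ players with $m\ge 2$ actions each, it gives $m^n-n(m-1)-1$ bits, which implies both of his bounds. A variant shows that for binary-action games with payoffs in $\{-1,0,1\}$ the deterministic complexity is $\Theta(n2^n)$.

## 1 Introduction

Suppose that each of $n$ players knows only his own payoff function. The players would like to agree on an outcome that cannot be improved for all of them at once (*Pareto efficiency*), and that gives each of them what he could secure alone (*individual rationality*). How much must they tell one another?

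Conitzer and Sandholm [3] proposed communication complexity as a way to bound the speed of such uncoupled dynamics, and Hart and Mansour [4] obtained exponential bounds for Nash equilibria. Babichenko [1] then proved that an efficient and individually rational outcome requires $2^n$ bits when there are at least three actions per player, and $2^n-2^{n/2+1}+1$ bits when there are two. He divides the players into two teams, reduces from set disjointness, and quotes the lower bound for that problem. Binary actions call for a second construction, with a restricted set of profiles and a case analysis of the total payoff.

In this paper both bounds follow from one short argument (Theorem 2). There is a status quo, and at every other profile exactly one player loses, by more than the others gain together. We show that a procedure must reveal who loses at each profile. There is no reduction, no case analysis, and no assumption on the parity of $n$. Section 4, which is not needed for this proof, closes the factor-$n$ gap between the lower and upper bounds of [1].

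The ingredients have precedents. From [1] we take the use of a safe action to fix the individually rational levels, and of a single profile that benefits everyone. The counting is the standard fooling set method [5, 7]. Having to name an objecting player for each element is the idea behind the multiparty disjointness bound of Braverman and Oshman [2]. Hard instances with constant total payoff appear in Nisan and Segal [6].

## 2 Preliminaries

We keep the notation of [1]. A game $G$ has $n\ge2$ players, action sets $A^i$, and payoff functions $u^i:A\to\mathbb R$, where $A=A^1\times\dots\times A^n$. Payoffs extend linearly to the set $\Delta(A)$ of distributions on $A$, and $\delta_a$ is the point mass at $a$. The class of $n$-player games with at most $m$ actions per player is $\Gamma^n_m$. Logarithms are to base 2.

A distribution $s$ is *Pareto optimal* if no $s'\in\Delta(A)$ has $u^i(s')>u^i(s)$ for all $i$. It is *individually rational* if, for all $i$,
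$$u^i(s)\ \ge\ v^i:=\max_{a^i}\min_{a^{-i}}u^i(a^i,a^{-i}).$$
We write $PIR(G)$ for the set of distributions with both properties. This set is nonempty. Indeed, the individually rational distributions form a compact set that contains any profile of maxmin actions, and a maximizer of $\sum_i u^i$ over this set is Pareto optimal.

### 2.1 Communication Complexity

As in [1], procedures are deterministic. The action sets are public, and only player $i$ knows $u^i$. The bits sent so far determine whether communication has ended and, if not, who speaks next. The speaker broadcasts a bit that depends on those bits and on his own payoff function. The complete sequence of bits is the *transcript*.

At the end, each player computes an *output* in $\Delta(A)$ from the transcript and his own payoff function. In a *$PIR$-procedure* for a class $\mathcal G$, the outputs coincide and belong to $PIR(G)$ for every $G\in\mathcal G$. The least worst-case number of bits of such a procedure is $CC(PIR,\mathcal G)$. A procedure that sends at most $c$ bits has at most $2^c$ transcripts, since they are leaves of a binary tree of depth at most $c$.

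A *hybrid* of two games with the same action sets is a game in which each player takes his payoff function from one of the two. We use only the following standard fact.

**Claim 1.** *If two games have the same transcript, then in any hybrid of them each player has the same output as in the game from which he took his payoff function.*

**Proof.** Suppose that the hybrid has followed the common transcript so far. The next speaker has the same information as in one of the two games, so he sends the same bit. By induction, the hybrid has the same transcript. An output depends only on the transcript and the player's own payoff function. ∎

## 3 The Results

Pareto optimality alone, or individual rationality alone, requires little communication [1, Claims 2 and 3]. For the two together we have the following.

**Theorem 2.** *For all $n,m\ge2$,*
$$CC(PIR,\Gamma^n_m)\ \ge\ m^n-n(m-1)-1 .$$
*The bound holds already for games with payoffs in $\{-n,0,1\}$.*

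**Proof.** Let $A^i=\{0,\dots,m-1\}$ and $\mathbf 0=(0,\dots,0)$. Let $\varphi$ be any function that assigns to each profile $a\ne\mathbf 0$ a *loser* $\varphi(a)$, chosen among the players whose action in $a$ is nonzero. Define the game $G_\varphi$ by
$$u^i_\varphi(\mathbf 0)=0,\qquad u^i_\varphi(a)=\begin{cases}-n&\text{if } i=\varphi(a),\\ \ \ 1&\text{if } i\ne\varphi(a)\end{cases}\qquad(a\neq\mathbf 0).$$
Fix a $PIR$-procedure.

*The output in $G_\varphi$ is $\delta_{\mathbf 0}$.* A player who plays $0$ is never the loser, so $v^i\ge0$ for all $i$. The payoffs sum to $0$ at $\mathbf 0$ and to $-1$ at every other profile. Hence no distribution other than $\delta_{\mathbf 0}$ is individually rational.

*Different functions have different transcripts.* Suppose that $G_\varphi$ and $G_\psi$ have the same transcript, and that $\varphi(a)\ne\psi(a)$. In $G_\varphi$, replace the payoff function of player $\varphi(a)$ by his payoff function in $G_\psi$. By Claim 1, the output in this hybrid is still $\delta_{\mathbf 0}$. But in the hybrid everyone gets $1$ at $a$ and $0$ at $\mathbf 0$. So $\delta_{\mathbf 0}$ is not Pareto optimal, a contradiction.

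Exactly $k=m^n-n(m-1)-1$ profiles have two or more nonzero coordinates, and each of them offers at least two choices of loser. There are therefore at least $2^k$ transcripts, and the procedure sends at least $k$ bits in the worst case. ∎

Theorems 4 and 5 of [1] are special cases.

**Corollary 3.** *For every $n\ge2$ and $m\ge3$,*
$$CC(PIR,\Gamma^n_m)\ge CC(PIR,\Gamma^n_3)\ge 2^n\qquad\text{and}\qquad CC(PIR,\Gamma^n_2)\ge 2^n-2^{n/2+1}+1 .$$

**Proof.** We have $\Gamma^n_3\subset\Gamma^n_m$. By Theorem 2, it remains to check that $3^n-2n-1\ge2^n$ and that $2^n-n-1\ge 2^n-2^{n/2+1}+1$. The first inequality follows by expanding $(1+2)^n$. The second is $2^{n/2}\ge1+n/2$, which is Bernoulli's inequality. ∎

The same proof bounds the running time of deterministic uncoupled dynamics, in which the players communicate by playing an action profile in each period. Claim 1 holds for histories of play by the same induction, and a procedure lasting at most $t$ periods has at most $m^{nt}$ complete histories. Hence
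$$t\ \ge\ \frac{m^n-n(m-1)-1}{n\log m}.$$

## 4 Upper bound

For $r\ge2$, let $\mathcal U^n_r$ be the class of binary-action games whose payoffs are integers of absolute value less than $2^{r-1}$. Thus $r=2$ allows the payoffs $-1,0,1$. Each payoff fits into $r$ bits, so announcing all payoffs costs $rn2^n$ bits, as observed in [1, Section 4]. We show that this is optimal up to an absolute constant factor.

**Proposition 4.** *For all $n,r\ge2$,*
$$(r-1)\,(n2^{n-1}-n-1)\ \le\ CC(PIR,\mathcal U^n_r)\ \le\ rn2^n .$$

**Proof.** For the upper bound, the players announce their payoffs and select an element of $PIR(G)$ by a fixed rule.

For the lower bound, let $A=\{0,1\}^n$, number the players modulo $n$, and let $e_i$ be the profile in which only player $i$ plays $1$. A *payment scheme* $p$ specifies an amount $p^i(a)\in\{0,\dots,2^{r-1}-1\}$ that player $i$ pays to player $i+1$ at $a$, subject to
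$$p^i(a)=0\ \text{ if } a^i=0,\qquad p^i(e_i)=1,\qquad p^1(1,\dots,1)=0 .$$
This leaves $n2^{n-1}-n-1$ free entries. Each scheme defines a game in $\mathcal U^n_r$ by
$$u^i_p(a)=p^{i-1}(a)-p^i(a).$$
The vector $u_p(a)$ determines $p(a)$ up to an additive constant, and at each $a$ some coordinate of $p(a)$ is prescribed to be $0$. So different schemes give different games. It suffices to show that they also give different transcripts.

Each of these games is zero-sum, and action $0$ guarantees a nonnegative payoff. Hence every individually rational distribution gives all players exactly $0$.

Suppose that schemes $p\ne q$ have the same transcript, and choose $a$ with $u_p(a)\ne u_q(a)$. Form the hybrid $w$ in which each player takes whichever of his two payoff functions is larger at $a$, breaking ties arbitrarily. The vectors $u_p(a)$ and $u_q(a)$ are distinct and both sum to zero, so
$$\sigma:=\sum_i w^i(a)>0 .$$
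By Claim 1, the output $s$ in the hybrid satisfies $w^i(s)=0$ for all $i$.

We now spread the surplus $\sigma$ evenly. In the hybrid, as in both original games, the profile $e_i$ simply transfers one unit from $i$ to $i+1$. For $j=0,\dots,n$, put
$$\lambda_j=C+\sum_{l=1}^{j}\Big(w^l(a)-\frac{\sigma}{n}\Big),$$
with $C$ large enough that every $\lambda_j\ge0$. Then $\lambda_0=\lambda_n$, and for every player $j$,
$$w^j(a)+\sum_{i=1}^n\lambda_i\,w^j(e_i)=w^j(a)+\lambda_{j-1}-\lambda_j=\frac\sigma n>0 .$$
So the distribution proportional to $\delta_a+\sum_{i=1}^n\lambda_i\delta_{e_i}$ gives everyone a positive payoff. This contradicts the Pareto optimality of $s$. ∎

## 5 Comments

**1. Approximated PIR.** Suppose that the output need only have a payoff vector within $\varepsilon$, in the maximum norm, of that of a $PIR$ distribution. The exponential bound in [1] for this problem assumes $m\ge3$. Our argument gives $(m-1)^2m^{n-2}$ bits for all $m\ge2$ and $\varepsilon<1/2$, with payoffs in $\{-2,0,1\}$. This is $2^{n-2}$ for binary actions, and at least $2^n$ for $m\ge 3$.

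Let $B=\{a: a^1\ne0,\ a^2\ne0\}$, and take any $\varphi:B\to\{1,2\}$. Outside $B$ everyone gets $0$. At $a\in B$, player $\varphi(a)$ gets $-2$ and the others get $1$. Players 1 and 2 can each guarantee $0$, and their payoffs sum to $-1$ on $B$. So individually rational distributions avoid $B$, and the output gives every player at most $\varepsilon$.

If two functions shared a transcript, then by Claim 1 the output would also give every player at most $\varepsilon$ in the hybrid formed as in Theorem 2. But there $(1,\dots,1)$ is a feasible payoff vector, so every Pareto optimal distribution gives some player at least $1$. The output must then give some player at least $1-\varepsilon>\varepsilon$, a contradiction. Hence there are at least $2^{|B|}$ transcripts.

**2. Independent mixtures.** Suppose that a product distribution in $PIR(G)$ is promised to exist, and that each player need only output his own factor. This problem is treated in [1] for $m\ge3$. The bound of Theorem 2 holds for it for every $m\ge2$. All games in the proof satisfy the promise, with $\delta_{\mathbf 0}$ in $G_\varphi$ and $\delta_a$ in the hybrid. In $G_\varphi$ and $G_\psi$ each player outputs action $0$. He therefore does so in the hybrid too, and the contradiction is unchanged.

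## References

[1] Babichenko, Y., 2010. How long to Pareto efficiency? Discussion Paper 562, Center for the Study of Rationality, The Hebrew University of Jerusalem. A later version appeared in *Int. J. Game Theory* 43 (2014). Our numbering and comparisons refer to the discussion paper; we have not seen the full text of the journal version.

[2] Braverman, M., Oshman, R., 2015. The communication complexity of number-in-hand set disjointness with no promise. *ECCC* Report TR15-002.

[3] Conitzer, V., Sandholm, T., 2004. Communication complexity as a lower bound for learning in games. *Proc. ICML 2004*, 185–192.

[4] Hart, S., Mansour, Y., 2010. How long to equilibrium? The communication complexity of uncoupled equilibrium procedures. *Games Econ. Behav.* 69, 107–126.

[5] Kushilevitz, E., Nisan, N., 1997. *Communication Complexity.* Cambridge Univ. Press.

[6] Nisan, N., Segal, I., 2006. The communication requirements of efficient allocations and supporting prices. *J. Econ. Theory* 129, 192–224.

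[7] Yao, A. C.-C., 1979. Some complexity questions related to distributive computing. *Proc. 11th ACM STOC*, 209–213.
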